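# Winning Loss Rates in Lossy Channel Games under Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask for which loss rates a partially informed component of a communication protocol can achieve its goal with probability one. We take the lossy channel games of Dimitrova and Finkbeiner, lose each message independently with probability $\lambda$ in every step, and let a fair coin schedule the two processes. We show that for reachability and Büchi objectives the sets of winning rates are exactly the effective $G_\delta$ subsets of $(0,1)$. One unobservable channel suffices to realize every such set. For instance, some game can be won if and only if $\lambda$ is irrational. For each fixed rational rate, deciding whether the component can win is $\Pi^0_2$-complete. If the component observes the heads of all channels, then the rate is irrelevant and finite-state strategies suffice, but the problem is still undecidable, namely $\Sigma^0_1$-complete.

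## 1 Introduction

Lossy channel systems (LCSs) describe protocols in which finite-state processes exchange messages over unbounded, unreliable FIFO channels. Dimitrova and Finkbeiner [14] introduced games on LCSs in which one process sees only its own location and the heads of some channels. They proved that safety and reachability games are decidable and admit finite-state strategies. Their environment chooses the losses, so it can defeat any goal that needs a message to arrive. The usual remedy is to lose each message independently with some probability $\lambda$ [3]. Under perfect information this works well. Almost-sure reachability and Büchi objectives are decidable for one player [7] and for two [2, 11], and there are extensions to parity games with finite-memory players [4] and to concurrent games [20]. The answers do not depend on $\lambda$. Almost-sure reachability and Büchi objectives are also decidable, and independent of the exact probabilities, in finite games with a partially informed player [10, 12, 13]. To our knowledge, random losses and incomplete information have so far been treated only separately, as in [9].

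We combine the two, with a fair coin as scheduler, and determine the possible sets of *winning loss rates* for almost-sure reachability and Büchi objectives. They are exactly the effective $G_\delta$ subsets of $(0,1)$. Thus one protocol can be completed precisely at the irrational rates, another precisely at the rate $1/\pi$, and none precisely at the rational rates. Any dependence on the rate requires an unobservable channel, and one such channel gives all of these sets. Undecidability needs less. It holds even if the component sees the entire contents of all channels whenever it moves, and the other process has just two locations.

Our upper bounds adapt the greatest fixpoint over knowledge sets known from finite games [10, 12]. Here these sets may be infinite. We handle them with the finite-attractor argument of [3, 6] and, following [14], with the fact that the subword ordering is a better-quasi ordering (BQO). For the converse we describe a $G_\delta$ set by the divergence of a series. Its terms are Bernstein polynomials encoded as sets of coin sequences, as in the simulation of one coin by another [15, 19]. The component has to enumerate these sequences, and cheating forces it to use more space, a variant of the space-budget technique for unreliable machines [17]. Divergent series and sensitivity to exact probabilities are familiar from probabilistic Büchi automata with acceptance probability greater than zero [8]. The loss probability also matters in an older fault model, where it does not grow with the length of the channel [1].

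## 2 Lossy Channel Games with Random Losses

We use the systems and observations of [14].

**Definition 1.** A *partially specified LCS* consists of finite sets $C$ of channels and $M$ of messages, and two finite automata $\mathcal A_0,\mathcal A_1$ with initial locations and disjoint label sets $\Sigma_0,\Sigma_1$. A subset $\Sigma_\exists\subseteq\Sigma_0$ of the labels is *controllable*. Besides its label, each transition has a guard and an operation for every channel. A guard is trivial, tests for emptiness, or tests for a given message at the head. An operation appends a given message, reads a given message from the head, or does nothing. A set $C_{obs}\subseteq C$ of *observable channels* contains all channels that $\mathcal A_0$ tests or reads.

**Example.** Suppose that $\mathcal A_0$ repeats a query until it receives a reply, and $\mathcal A_1$ replies to each query it reads. If an opponent chooses the losses, the reply may never arrive. With random losses and scheduling it arrives almost surely, at every rate below one. Our constructions use such handshakes throughout.

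A *configuration* $\gamma=(q_0,q_1,w)$ gives the two locations and the channel contents $w:C\to M^*$. Its number of messages is $|\gamma|$. The initial configuration $\gamma^0$ has the initial locations and empty channels. A configuration is *small* if each channel holds at most one message. There are finitely many small configurations.

A *state* $(p,\gamma)$ also names the process $p\in\{0,1\}$ that is about to move. Its *observation* consists of $p$, $q_0$ and, if $p=0$, the head or emptiness of each observable channel. An observation $o$ with $p=0$ determines the enabled transitions of $\mathcal A_0$. The set $\mathit{Act}(o)$ consists of the enabled controllable labels, together with $\bot$ if there are none or if an uncontrollable label of $\mathcal A_0$ is enabled.

**Definition 2 (LC-game with random losses).** At *loss rate* $\lambda\in(0,1)$, a play is an infinite sequence of *steps*. A step from a configuration has three parts.

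1. Each message is deleted with probability $\lambda$, independently.
2. A fair coin selects $p$. This determines the state visited in the step.
3. If $p=1$, then $\mathit{Player}_\forall$ executes an enabled transition of $\mathcal A_1$. If $p=0$, then $\mathit{Player}_\exists$ sees the observation $o$ and chooses $b\in\mathit{Act}(o)$, and $\mathit{Player}_\forall$ executes an enabled transition of $\mathcal A_0$ whose label is $b$ or is uncontrollable. A process with no enabled transition idles.

*Remark.* In [14] the losses and the schedule are chosen by $\mathit{Player}_\forall$. We make both random and let a blocked process idle. The nondeterminism within the processes remains adversarial.

A *round* consists of any number of steps of process 1 followed by one step of process 0. Its *signal* is the triple $(o,b,a)$ of this last step, where $a$ is the executed label or *idle*. There are finitely many signals.

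A *strategy* $\sigma$ for $\mathit{Player}_\exists$ maps the past signals and the current observation $o$ to a distribution on $\mathit{Act}(o)$. Thus, as in [14], he does not notice the steps of process 1. The strategy is *pure* if it never randomizes. It is *finite-state* if it depends on the past signals only through the state of a deterministic finite automaton reading them. A signal sequence $\beta$ is *permitted* by $\sigma$ if $\sigma$ gives positive probability to each choice in $\beta$. We write $\sigma_\beta$ for the strategy that behaves as $\sigma$ does after $\beta$.

An *adversary* resolves the choices of $\mathit{Player}_\forall$ as a function of the entire history. Randomized adversaries are mixtures of these and need not be considered.

A game $\mathcal G$ comes with a *visible* set $\mathit{Goal}$ of states, meaning that membership depends only on the observation. The *reachability* objective is to visit $\mathit{Goal}$, and the *Büchi* objective is to visit it infinitely often. A strategy *wins from $\gamma$ at rate $\lambda$* if it achieves the objective with probability one against every adversary. It wins from a set if it wins from each member. The set of *winning rates* is
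$$\Lambda(\mathcal G)=\{\lambda\in(0,1)\mid\text{some strategy wins from }\gamma^0\text{ at rate }\lambda\}.$$

A subset of $(0,1)$ is *effectively open* if it is the union of a computable sequence of open intervals, possibly empty, with rational endpoints. It is an *effective $G_\delta$ set* if it has the form $\bigcap_n\bigcup_j I_{n,j}$ for a computable double sequence of such intervals.

*Remark.* All results hold both for pure and for randomized strategies. For the upper bounds, fix either class. In the lower bounds, the winning strategies are pure and the impossibility arguments cover randomized strategies. We omit almost-sure safety, where violations are finite prefixes and the rate plays no role.

## 3 Winning Rates of Reachability and Büchi Games

**Orderings and knowledge sets.** Write $\preceq$ for the subword ordering. Let $\gamma\preceq\gamma'$ if the locations agree and the contents are related by $\preceq$ in every channel. Let ${\downarrow}K$ be the downward closure of $K$, and let $\mathcal D$ be the family of downward-closed sets of configurations. By Higman's lemma, each $D\in\mathcal D$ is represented by the finitely many minimal elements of its complement.

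The ordering $\preceq$ is a BQO, and the downward-closed subsets of a BQO are well-quasi-ordered by inclusion [16, 18]. We use two consequences: every antichain in $(\mathcal D,\subseteq)$ is finite, and every decreasing sequence of $\subseteq$-downward-closed subfamilies of $\mathcal D$ stabilizes.

For $D\in\mathcal D$ and a signal sequence $\beta$, let $\mathsf{Post}(D,\beta)$ be the downward closure of the set of configurations reachable from $D$ by rounds with signals $\beta$. For a reachability objective we count only rounds that avoid $\mathit{Goal}$. Since steps begin with losses, $\mathsf{Post}(\mathsf{Post}(D,\beta),\beta')=\mathsf{Post}(D,\beta\beta')$.

**Lemma 1.**

(a) *If $\sigma$ wins from $D\in\mathcal D$ and permits $\beta$, then $\sigma_\beta$ wins from $\mathsf{Post}(D,\beta)$ at the same rate.*

(b) *Given $D,E\in\mathcal D$ and $\beta$, it is decidable whether $\mathsf{Post}(D,\beta)\subseteq E$.*

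*Proof.* (a) A strategy wins from $\gamma$ iff it wins from all states $(p,\gamma')$ with $\gamma'\preceq\gamma$, since these are the possible first states. So the configurations from which it wins form a downward-closed set.

Suppose that $\sigma_\beta$ does not win from the end of a play prefix counted in $\mathsf{Post}(D,\beta)$. Against $\sigma$, an adversary can obtain this prefix with positive probability and then switch to spoiling $\sigma_\beta$. Hence $\sigma$ does not win from $D$.

(b) We use backward search [5]. Call a set of configurations regular if, for each pair of locations, it is a finite union of products of regular languages. The one-step predecessors of a regular set, under any constraint on the observation and label, form an effectively regular set. This set is upward-closed because the step begins with losses.

To compute the predecessors under a round with a given signal, take one such step for process 0 and then saturate under steps of process 1. The saturation terminates by Higman's lemma. Starting from the complement of $E$, do this backwards along $\beta$, and test whether the result is disjoint from $D$. ∎

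**Finite horizons and empty channels.** Let $v^t_\lambda(\sigma,\gamma)$ be the minimum, over all adversaries, of the probability that $\sigma$ visits $\mathit{Goal}$ from $\gamma$ within $t$ steps. There are finitely many prefixes of $t$ steps. So this is a minimum of finitely many polynomials in $\lambda$ and the probabilities used by $\sigma$. Whether it is positive depends on the supports of the distributions used by $\sigma$, but not on their values or on $\lambda$.

**Lemma 2.** *If $\sigma$ wins from $\gamma$ at rate $\lambda$, then $v^t_\lambda(\sigma,\gamma)\to1$ as $t\to\infty$.*

*Proof.* The sequence is nondecreasing. Suppose it is bounded by some $r<1$. The adversaries for $t$ steps that keep the probability at most $r$ form, as $t$ varies, an infinite finitely branching tree. By König's lemma, a single adversary keeps the probability of ever visiting $\mathit{Goal}$ at most $r$, a contradiction. ∎

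We use Lévy's conditional Borel–Cantelli lemma [21, §12.15]. If $(\mathcal F_k)$ is a filtration and $A_k\in\mathcal F_{k+1}$, then almost surely infinitely many $A_k$ occur iff $\sum_k\Pr(A_k\mid\mathcal F_k)=\infty$.

The next lemma adapts the finite-attractor property [3, 6] to moments that $\mathit{Player}_\exists$ can recognize. Cut a play into consecutive *segments*, each consisting of a positive number of rounds that is determined by the play before that segment. A segment is *flushed* if all channels are empty after the losses of its last step. A flushed segment ends in a small configuration.

**Lemma 3.** *For every rate, starting configuration, strategy and adversary, almost surely infinitely many segments are flushed.*

*Proof.* Let segment $k$ start in $\gamma_k$ after the history $\mathcal F_k$, and put $\kappa=|C|/\lambda$. Condition on $\mathcal F_k$ and on all future scheduling coins. This fixes the number $t\ge1$ of steps in the segment and does not affect the law of the losses.

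Let $N_i$ be the number of messages before the $i$-th step of the segment. Then $\mathbb E N_{i+1}\le(1-\lambda)\mathbb E N_i+|C|$, so $\mathbb E N_i\le(1-\lambda)^{i-1}|\gamma_k|+\kappa$. The segment is flushed with probability $\mathbb E\lambda^{N_t}$, which is at least $\lambda^{\mathbb E N_t}$ by Jensen's inequality. Averaging over the scheduling coins gives
$$\mathbb E\big(|\gamma_{k+1}|\;\big|\;\mathcal F_k\big)\le(1-\lambda)|\gamma_k|+\kappa,\qquad \Pr(\text{segment $k$ is flushed}\mid\mathcal F_k)\ge\lambda^{|\gamma_k|+\kappa}.$$
The first inequality bounds $\mathbb E|\gamma_k|$ uniformly in $k$. By Fatou's lemma, $\liminf_k|\gamma_k|<\infty$ almost surely. Hence the conditional probabilities in the second inequality almost surely have an infinite sum, and Lévy's lemma applies. ∎

**A fixpoint characterization of almost-sure winning.** The definition of $\Lambda(\mathcal G)$ quantifies over infinite strategies, so it is not evident even that this set is Borel. We replace strategies by finite objects. A *plan* of length $n\ge1$ is a strategy for the first $n$ rounds, with rational probabilities. In particular, it governs the first $n$ steps.

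For $\mathcal W\subseteq\mathcal D$, let $\Phi_\lambda(\mathcal W)$ consist of those $D\in\mathcal D$ that have a plan $\pi$, of some length $n$, such that

- **(P1)** $v^n_\lambda(\pi,\gamma)>1/2$ for every small $\gamma\in D$, and
- **(P2)** $\mathsf{Post}(D,\beta)\in\mathcal W$ for every sequence $\beta$ of $n$ signals permitted by $\pi$.

Put $\mathcal W^0_\lambda=\mathcal D$ and $\mathcal W^{i+1}_\lambda=\Phi_\lambda(\mathcal W^i_\lambda)$. Let $\mathsf{Win}_\lambda$ be the family of sets $D\in\mathcal D$ from which some strategy wins at rate $\lambda$.

**Proposition 1.** *The sequence $(\mathcal W^i_\lambda)_i$ decreases and stabilizes at $\mathsf{Win}_\lambda$ after finitely many iterations.*

*Proof.* The operator $\Phi_\lambda$ is monotone and maps downward-closed families to downward-closed families. So the sequence decreases and stabilizes at a fixpoint $\mathcal W$.

Let $\sigma$ win from $D$. By Lemma 2, its restriction to sufficiently many rounds satisfies (P1). By continuity we can make its probabilities rational without changing their supports or violating (P1). Lemma 1(a) gives (P2) for $\mathsf{Win}_\lambda$. Thus $\mathsf{Win}_\lambda\subseteq\Phi_\lambda(\mathsf{Win}_\lambda)$, and by induction $\mathsf{Win}_\lambda\subseteq\mathcal W$.

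Conversely, let $D_0\in\mathcal W$. In segment $k$, $\mathit{Player}_\exists$ executes a plan witnessing $D_k\in\Phi_\lambda(\mathcal W)$. He receives signals $\beta$ and sets $D_{k+1}=\mathsf{Post}(D_k,\beta)\in\mathcal W$. Segment $k$ then starts in a configuration of $D_k$, unless the objective is reachability and has already been met.

By Lemma 3, almost surely infinitely many segments start in a small configuration. Each segment that starts in a small configuration of $D_k$ visits $\mathit{Goal}$ with conditional probability greater than $1/2$. By Lévy's lemma the objective holds almost surely. ∎

**Proposition 2.** *The set $\Lambda(\mathcal G)$ is an effective $G_\delta$ set, and a description of it is computable from $\mathcal G$. At every computable rate in $\Lambda(\mathcal G)$ there is a computable winning strategy.*

*Proof.* We show that the sets $O(i,D)=\{\lambda\mid D\in\mathcal W^i_\lambda\}$ are effectively open, uniformly in $\mathcal G$, $i$ and $D$. We have $O(0,D)=(0,1)$. Since $\mathcal W^i_\lambda$ is downward-closed,
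$$O(i+1,D)=\bigcup_{\pi}\ \bigcup_{(E_\beta)}\Big(\{\lambda\mid\text{(P1) holds for }\pi,D\}\cap\bigcap_\beta O(i,E_\beta)\Big).$$
Here $\beta$ ranges over the finitely many sequences in (P2), and $(E_\beta)$ ranges over the families in $\mathcal D$ with $\mathsf{Post}(D,\beta)\subseteq E_\beta$. These families can be enumerated by Lemma 1(b), without computing $\mathsf{Post}(D,\beta)$. Condition (P1) is a finite system of strict polynomial inequalities in $\lambda$ with rational coefficients, so it defines an effectively open set. This completes the induction. By Proposition 1, $\Lambda(\mathcal G)=\bigcap_iO(i,\{\gamma^0\})$.

Now let $\lambda$ be computable and fix $i$ with $\mathcal W^i_\lambda=\mathsf{Win}_\lambda$. For $D\in\mathsf{Win}_\lambda$, exhaustive search finds a plan satisfying (P1) together with sets $E_\beta\in\mathcal W^i_\lambda$ as above. Use these sets in place of $\mathsf{Post}(D,\beta)$ in the strategy of Proposition 1. ∎

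**LC-games with a prescribed set of winning rates.** Fix an effective $G_\delta$ set $\Lambda$. We translate it into a series, then into a condition on sequences of words, then into an automaton with a lossy queue, and finally into a game. All translations are effective.

For a binary word $y$ with $i$ ones, let $P_\lambda(y)=\lambda^i(1-\lambda)^{|y|-i}$. Put $\rho=\max(\lambda,1-\lambda)<1$, so that $P_\lambda(y)\le\rho^{|y|}$.

**Lemma 4.** *There is a language $T\subseteq\{0,1\}^+$, decidable in deterministic linear space, such that for every $\lambda\in(0,1)$,*
$$\lambda\in\Lambda\iff\sum_{y\in T}P_\lambda(y)=\infty.$$

*Proof.* Write $\Lambda=\bigcap_nU_n$ with $U_n=\bigcup_jI_{n,j}$. By taking finite intersections we may assume $U_0\supseteq U_1\supseteq\cdots$. For $t=0,1,\dots$ the functions
$$\varphi_{n,t}(x)=\min\Big(1,\ t\cdot\max_{j\le t}\operatorname{dist}(x,\mathbb R\setminus I_{n,j})\Big)$$
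increase from $0$ to the indicator function of $U_n$. Enumerate all differences $\varphi_{n,t+1}-\varphi_{n,t}$ as $g_1,g_2,\dots$. These are piecewise linear functions $[0,1]\to[0,1]$ with rational data. The sum $\sum_kg_k(\lambda)$ counts the $n$ with $\lambda\in U_n$, so it is infinite iff $\lambda\in\Lambda$.

Take a Turing machine that prints descriptions of $g_1,g_2,\dots$, each with an integer Lipschitz constant $L_k\ge1$. Make it pause so that the time $B_k$ at which it completes the $k$-th description is at least $4^kL_k^2$. For each $B=B_k$ and $0\le i\le B$, put into $T$ the lexicographically first
$$\Big\lfloor g_k(i/B)\tbinom Bi\Big\rfloor$$
words of length $B$ with $i$ ones. No other words belong to $T$.

To decide whether $y\in T$, simulate the machine for $B=|y|$ steps. This shows whether $B=B_k$ for some $k$, and if so yields a description of $g_k$ of size $O(B)$. The binomial coefficient and the rank of $y$ are found by counting through $\{0,1\}^B$. All numbers involved have $O(B)$ bits.

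For $B=B_k$, let $S$ be binomially distributed with parameters $B$ and $\lambda$. Without rounding, the words of length $B$ in $T$ would have total weight $\mathbb E\,g_k(S/B)$. Rounding changes this by at most $(B+1)\rho^B$. Moreover,
$$|\mathbb E\,g_k(S/B)-g_k(\lambda)|\le L_k\,\mathbb E|S/B-\lambda|\le L_k/\sqrt B\le2^{-k}.$$
Both errors are summable over $k$. So $\sum_{y\in T}P_\lambda(y)$ diverges iff $\sum_kg_k(\lambda)$ does. ∎

Next consider a deterministic machine on a tape of $B\ge1$ cells, whose head senses the first and last cell. The tape has a work track and a track holding a *pattern* $y\in\{0,1\}^B$. The machine runs the following program, using disjoint sets of control states for the four lines.

1. Clear the work track and rewind.
2. Decide whether $y\in T$, without changing $y$.
3. If so, spend exactly one step in the control state *bet*.
4. If $y\ne1^B$, increment $y$ and go to the start of line 1. Otherwise overwrite every cell with $\square$ and remove the head.

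Here $\square$ is the cell with pattern bit $0$ and a blank work symbol. Encode machine configurations as words of length $B$ over an alphabet $\Gamma$, with exactly one letter carrying the control state. The pairs $(x,x')$ in which $x'$ is the successor of a machine configuration $x$ form a regular language $R\subseteq(\Gamma\times\Gamma)^+$. A word without a head has no successor.

The *gain* of $x\in\Gamma^*$ is $P_\lambda(y)$ if $x$ contains the state *bet* and has pattern $y$, and is $0$ otherwise. A *chain* is an infinite sequence $(x_1,x_1'),(x_2,x_2'),\dots$ of elements of $R$ with $x_k'\preceq x_{k+1}$ for all $k$. Its gain is the sum of the gains of the $x_k$. A chain may cheat by inserting letters, but this earns only a finite amount.

**Lemma 5.** *There is a computable chain whose gain is infinite for every $\lambda\in\Lambda$. For $\lambda\notin\Lambda$, every chain has finite gain.*

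*Proof.* Started at line 1 on a blank tape of length $B$, the machine bets once on each word of $T\cap\{0,1\}^B$ and ends in $\square^B$. This is a subword of the starting configuration of length $B+1$. Concatenating these runs gives a chain of gain $\sum_{y\in T}P_\lambda(y)$.

In an arbitrary chain the lengths never decrease, and $|x_{k+1}|=|x_k|$ forces $x_{k+1}=x_k'$. So the $x_k$ of a given length $B$ form a single run of the machine, from an arbitrary configuration. This run bets at most once before it first reaches the start of line 1. Afterwards it bets only on words of $T$, and at most once on each. The gain of the chain is therefore at most
$$\sum_{B\ge1}\rho^B+\sum_{y\in T}P_\lambda(y).$$
Lemma 4 gives both claims. ∎

We now define the *checker*, a deterministic finite automaton with a lossy queue $Z$. It reads a word $u=u_0u_1\cdots$ of *commands* from $(\Gamma\times\Gamma)\cup\{\#\}$. Between two commands, $Z$ undergoes a finite number of loss phases; these numbers are arbitrary but fixed in advance. Until the checker starts to use $Z$, each command comes with an independent coin that shows $1$ with probability $\lambda$.

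The *blocks* $z_k=(x_k,x'_k)$ of $u$ are the factors between consecutive occurrences of $\#$ in $u_1u_2\cdots$. The checker ignores $u_0$ and uses its coin to take one of two roles.

- The *gambler* compares the coins of each block $z_k$ with the pattern of $x_k$. At the closing $\#$ it accepts if all of them match and $x_k$ contains *bet*. Otherwise it continues.
- The *auditor* waits for the first $\#$ whose coin shows $1$, and selects the block $z_k$ that begins there. While reading $z_k$, it writes $x_k'$ to $Z$ and tests whether $z_k\in R$. Then, for each letter of $x_{k+1}$, it removes the head of $Z$ if the head equals that letter. At the end of $z_{k+1}$ it accepts if $z_k\in R$ and $Z$ is empty. Otherwise it never accepts.

**Lemma 6.** *The checker accepts $u$ almost surely iff the blocks of $u$ form a chain of infinite gain.*

*Proof.* Both roles have positive probability. The gambler's trials are independent, and trial $k$ succeeds with probability equal to the gain of $x_k$, which is less than one. So the gambler accepts almost surely iff there are infinitely many blocks and their gains have an infinite sum.

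Given infinitely many blocks, the auditor almost surely selects one, and each is selected with positive probability. Suppose it selects $z_k$. If $x_k'\preceq x_{k+1}$, then while $z_{k+1}$ is read, the content of $Z$ remains a subword of the unread part of $x_{k+1}$. Both losses and the greedy removal preserve this invariant, so $Z$ ends up empty. If $x_k'\not\preceq x_{k+1}$, then with positive probability nothing is lost during the audit, and $Z$ ends up nonempty. Hence the auditor accepts almost surely iff the blocks form a chain. ∎

It remains to let $\mathit{Player}_\exists$ supply the commands. The coins will be losses on a hidden channel. The difficulty is that he observes something about the passage of time, and time is correlated with losses. We therefore use only coins that were exposed to exactly one loss phase.

The game $\mathcal G_\Lambda$ has observable channels $X,Y$ and the unobservable channel $Z$. Process 0 has locations *run* and *goal*, and $\mathit{Goal}$ consists of the states with location *goal*. Its only transitions start in the initial location *run* and read from $X$:

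- on $\mathit{req}_0$ or $\mathit{req}_1$, it writes a command to $Y$, which is the controllable label of the transition;
- on *tick*, it does nothing else;
- on *done*, it moves to *goal*.

The last two kinds are uncontrollable. Process 1 stores the control state of the checker and the parity $r$ of the number of commands processed. To *arm* means to write *tick* to $X$ and, if the checker still takes coins and $Z$ is empty, also to write $\bullet$ to $Z$. Process 1 has two phases and begins in the first.

- *Requesting.* If $X$ and $Y$ are empty, write $\mathit{req}_r$ to $X$. If $Y$ holds a command, read and store it, arm, and become *armed*.
- *Armed.* If $X$ is empty, arm again. If $X$ holds *tick*, read it, execute the checker's move on the stored command, flip $r$, and return to *requesting*. If the checker still takes coins, the coin is $1$ when $Z$ is empty; otherwise it is $0$ and $\bullet$ is read.

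Each of these actions is a single transition. Once the checker accepts, process 1 instead writes *done* whenever $X$ is empty. The channels $X$ and $Y$ together never hold more than one message, and $\mathit{Player}_\forall$ never has a choice. Since *goal* is absorbing, the two objectives coincide.

**Proposition 3.** *We have $\Lambda(\mathcal G_\Lambda)=\Lambda$. A single computable pure strategy wins at all rates in $\Lambda$.*

*Proof.* Location *goal* is reached only after the checker accepts, and then almost surely. To compute the probability of acceptance we may modify process 1 so that it continues its two phases after acceptance. This changes nothing before acceptance.

Realize the losses by independent coins indexed by step, channel and position. Let $\xi$ comprise the scheduling coins, the loss coins of $X$ and $Y$, and the random source of $\mathit{Player}_\exists$. In the modified system, the contents of $X$ and $Y$, the phase, the parity and all signals are functions of $\xi$ alone. So $\xi$ determines the word $u$ of processed commands and the steps at which they are processed. This word is almost surely infinite: from any point, a further command is processed within a bounded number of steps with probability bounded away from zero.

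Consider a step that processes a command. The latest *tick* is still in $X$, so process 0 has not been scheduled since it was written, as it would have had to read it. Process 1 has not been scheduled in between either. Thus the preceding step was the arming step.

If the checker still takes coins, that step left exactly one $\bullet$ in $Z$. The checker's coin is then the loss coin of the first position of $Z$ in the current step. Given $\xi$, the checker therefore receives independent coins of bias $\lambda$, and Lemma 6 applies. A strategy wins iff, for almost every $\xi$, the blocks of $u$ form a chain of infinite gain. By Lemma 5 this is impossible for $\lambda\notin\Lambda$.

For $\lambda\in\Lambda$, fix a computable word $u$ whose blocks are the chain of Lemma 5. $\mathit{Player}_\exists$ keeps a counter $j$, initially $0$. On seeing $\mathit{req}_r$, he increments $j$ if $r\not\equiv j\pmod2$, and then answers $u_j$. The bit $r$ is current, since process 1 cannot change phase while the request is in $X$. At most one command is processed between two answered requests. So at each answer $j$ is the number of commands processed, and the processed word is $u$. ∎

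**Finite-state strategies.** Dependence on the rate requires infinite memory. Let $\sigma$ be a finite-state strategy with initial memory state $m_0$. Write $m\cdot e$ for the update of memory state $m$ on signal $e$, and $\sigma_m$ for the strategy started in $m$. A *certificate* for $\sigma$ consists of a number $t\ge1$ and sets $D_m\in\mathcal D$ such that

- $\gamma^0\in D_{m_0}$,
- $\mathsf{Post}(D_m,e)\subseteq D_{m\cdot e}$ for every signal $e$ permitted by $\sigma_m$, and
- $v^t_\lambda(\sigma_m,\gamma)>0$ for every small $\gamma\in D_m$.

These conditions are independent of $\lambda$ and involve only the supports of the distributions of $\sigma$. They are decidable, the second by Lemma 1(b).

**Proposition 4.** *A finite-state strategy that wins from $\gamma^0$ at one rate does so at all rates. The games with such a strategy form a recursively enumerable set.*

*Proof.* Let $\sigma$ win at some rate. Let $D_m$ be the union of the sets $\mathsf{Post}(\{\gamma^0\},\beta)$ over all permitted $\beta$ that lead to memory state $m$. By Lemma 1(a), $\sigma_m$ wins from $D_m$. Lemma 2 supplies a common $t$ for the finitely many pairs of a memory state $m$ and a small configuration in $D_m$. This gives a certificate.

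Conversely, take a certificate and any rate. The finitely many values in the third condition have a lower bound $\delta>0$. Cut the play into segments of $t$ rounds. A segment that starts with memory $m$ starts in $D_m$, unless a reachability objective has already been met. If it starts in a small configuration of $D_m$, it visits $\mathit{Goal}$ with conditional probability at least $\delta$. By Lemma 3 and Lévy's lemma, $\sigma$ wins.

For the second claim, enumerate certificates and finite-state strategies whose distributions are uniform on their supports. ∎

**LC-games in which all channels are observable.** If $C_{obs}=C$, then $\mathit{Player}_\exists$ notices each flushed round, and his knowledge becomes one of finitely many sets. We show that finite memory suffices to wait for these moments without giving up the win.

**Proposition 5.** *If $C_{obs}=C$ and $\Lambda(\mathcal G)\ne\emptyset$, then $\mathit{Player}_\exists$ has a finite-state winning strategy.*

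*Proof.* Fix $\lambda\in\Lambda(\mathcal G)$ and let
$$\mathcal S=\{D\in\mathcal D\mid{\downarrow}K\in\mathsf{Win}_\lambda\text{ for every finite }K\subseteq D\}.$$
This family contains $\mathsf{Win}_\lambda$ and is closed under unions of totally ordered subfamilies. By Zorn's lemma, each member is contained in a maximal one. The maximal members form an antichain, so there are finitely many.

We claim that for each $D\in\mathcal S$ and each observation $o$ with $p=0$ there is a choice $b(D,o)\in\mathit{Act}(o)$ such that $\mathsf{Post}(D,e)\in\mathcal S$ for all signals $e=(o,b(D,o),a)$. Suppose not. Then each $b\in\mathit{Act}(o)$ has a signal $e_b=(o,b,a_b)$ and a finite set $K_b\subseteq\mathsf{Post}(D,e_b)$ with ${\downarrow}K_b\notin\mathsf{Win}_\lambda$. Some finite $K\subseteq D$ satisfies $K_b\subseteq\mathsf{Post}({\downarrow}K,e_b)$ for all $b$. A strategy winning from ${\downarrow}K$ permits some $e_b$, which contradicts Lemma 1(a).

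In *waiting mode*, the strategy stores a maximal member $D$ of $\mathcal S$, initially one containing $\gamma^0$. It plays $b(D,o)$ and receives a signal $e$. Let $E=\mathsf{Post}(D,e)\in\mathcal S$.

- If $o$ shows a nonempty channel, it keeps waiting, with a maximal member containing $E$.
- Otherwise $E$ consists of small configurations. So $E$ is finite and belongs to $\mathsf{Win}_\lambda$. The strategy executes a fixed plan witnessing $E\in\Phi_\lambda(\mathsf{Win}_\lambda)$. After signals $\beta$, it returns to waiting mode with a maximal member containing $\mathsf{Post}(E,\beta)$.

Only finitely many sets and plans occur, so the strategy is finite-state. Until a reachability objective is met, each waiting round starts in the stored set $D$, and each plan starts in its set $E$.

Take the single waiting rounds and the plan executions as segments. Every flushed waiting round is followed by a plan. By Lemma 3, almost surely infinitely many plans are executed. By (P1) and Lévy's lemma, the strategy wins. ∎

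Observing all channels does not restore decidability, because the component cannot tell whether a missing message was lost or was read by the other process. Let $\mathcal M$ be a deterministic two-counter machine that starts with zero counters and, if it halts, ends with zero counters. Halting of such machines is $\Sigma^0_1$-complete. The game $\mathcal G_{\mathcal M}$ has four channels $c_1,c_2,X,Y$, all observable. The first two represent the counters by copies of a message $\bullet$.

Process 1 has locations *clean* (initial) and *dirty*. From either location it can *steal*, that is, read a $\bullet$ from $c_1$ or $c_2$ and become *dirty*. From either location it can read *reset* from $Y$, write *ok* to $X$ and become *clean*. When *clean*, it can also read *ask* from $Y$ and write *yes* to $X$, remaining *clean*.

Process 0 has the following locations.

- In the initial location *start*, it writes *reset* to $Y$ if all channels are empty. On reading *ok* from $X$ it begins an *attempt* at the first instruction of $\mathcal M$.
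- At a non-halting instruction, the label *next* executes the instruction on $c_1,c_2$, using emptiness as the zero test. At the halting instruction, the label *commit* leads to *wait*. At every instruction, the label *restart* leads to *start*. These three labels are the controllable ones.
- In *wait*, it writes *ask* to $Y$ if $X$ and $Y$ are empty. On reading *yes* from $X$ it enters the absorbing location *goal*, which defines $\mathit{Goal}$.

Each attempt begins with empty channels and with process 1 *clean*. During an attempt, $X$ and $Y$ stay empty.

**Proposition 6.** *If $\mathcal M$ halts, a pure finite-state strategy wins $\mathcal G_{\mathcal M}$ at every rate. Otherwise no strategy wins at any rate, even if $\mathit{Player}_\exists$ sees the entire contents of all channels at each step of process 0.*

*Proof.* Suppose that $\mathcal M$ halts. $\mathit{Player}_\exists$ plays *next* as long as the observed emptiness of $c_1,c_2$ agrees with the halting run. He restarts at the first disagreement, and commits if he completes the run. Each stay in *start* ends almost surely, since the counter channels drain and the handshake then succeeds. Each attempt succeeds with probability bounded away from zero, since it is enough that only process 0 is scheduled and nothing is lost.

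So he almost surely commits. In that attempt, process 0 has read as many messages from each $c_i$ as it has written. Hence nothing was stolen, process 1 is *clean*, and $c_1,c_2$ are empty. The final handshake succeeds almost surely.

Suppose that $\mathcal M$ does not halt and that $\sigma$ wins. Against some adversary, a finite prefix ending with *commit* has positive probability. In its last attempt some $\bullet$ was stolen or lost, since otherwise the attempt would be a halting run of $\mathcal M$.

We may assume that one was stolen. If not, choose a step of this attempt in which a $\bullet$ is lost. Insert before it a step without losses in which process 1 steals a $\bullet$ from the same channel, and lose one fewer in the chosen step. The channel contents in all original states are unchanged. The later steps of process 1 were idle and remain so. Thus $\mathit{Player}_\exists$ sees the same things, even with the richer observation, and the new prefix also has positive probability against some adversary.

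After this prefix process 0 is in *wait*, process 1 is *dirty*, and $X,Y$ are empty. No *reset* is ever sent again, and hence no *yes*. This contradicts the assumption that $\sigma$ wins. ∎

**The main theorem.** We collect the preceding propositions.

**Theorem 1.** *Consider LC-games with random losses and fair-coin scheduling (Definition 2), with visible reachability or Büchi objectives, and with either pure or randomized strategies for $\mathit{Player}_\exists$.*

1. *The sets $\Lambda(\mathcal G)$ are exactly the effective $G_\delta$ subsets of $(0,1)$, with effective translations in both directions. Each such set is realized by a game with one unobservable channel in which $\mathit{Player}_\forall$ has no choices.*
2. *For each fixed rational $\lambda\in(0,1)$, deciding whether $\lambda\in\Lambda(\mathcal G)$ is $\Pi^0_2$-complete. At computable winning rates, computable strategies suffice.*
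3. *A finite-state strategy wins at all rates or at none. Deciding whether a finite-state winning strategy exists is $\Sigma^0_1$-complete.*
4. *If $C_{obs}=C$, then $\Lambda(\mathcal G)$ is $\emptyset$ or $(0,1)$, and finite-state strategies suffice. For these games, deciding whether $\Lambda(\mathcal G)\neq\emptyset$ is $\Sigma^0_1$-complete.*

*Proof.* Item 1 follows from Propositions 2 and 3. Proposition 2 also gives membership in $\Pi^0_2$ and the computable strategies in item 2. For hardness, take a sentence $\forall n\,\exists j\,\psi(n,j)$ with $\psi$ decidable. Let $I_{n,j}$ be $(0,1)$ if $\psi(n,j)$ holds and empty otherwise. Proposition 3 yields a game that is won at every rate if the sentence is true, and at no rate if it is false. Item 3 follows from Propositions 4 and 6, and item 4 from Propositions 4, 5 and 6. ∎

The irrational numbers in $(0,1)$, the transcendental numbers in $(0,1)$ and every computable singleton are effective $G_\delta$ sets, so each is the set of winning rates of a game. By Baire's theorem the rational numbers in $(0,1)$ are not a $G_\delta$ set. A game that can be won at every rational rate can therefore also be won at a comeager set of rates.

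## 4 Conclusion

We determined the sets of loss rates at which a partially informed component can almost surely meet a reachability or Büchi objective under fair-coin scheduling. Reachability is decidable for incomplete information with adversarial losses, and for perfect information with random losses. Incomplete information together with random losses makes it undecidable. With one unobservable channel, the existence of an implementation can also change under arbitrarily small perturbations of the rate, while finite-state implementations are unaffected by such changes. Our upper bounds use the random scheduler in Lemma 3, and we leave open whether they hold when $\mathit{Player}_\forall$ controls the schedule.
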